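\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\CC}{\mathcal C}
\newcommand{\uu}{\mathbf u}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bino}{\medskip\noindent}

\title[Characterization of strong bi-metric regularity]{A characterization of strong bi-metric regularity in affine optimal control problems with arbitrary convex compact control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

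\begin{abstract}
The paper characterizes strong bi-metric regularity of the optimality map for smooth control-affine Lagrange problems with fixed horizon, fixed initial state and free terminal state. The control set is any convex compact set, the reference extremal need not be a minimizer, and no symmetry (commutativity) condition is imposed. Regularity holds if and only if a Cauchy problem for the switching function is Lipschitz well posed and a Jacobi problem for measures has only the zero solution. At $L^1$-local minimizers it is equivalent to a uniform second order growth condition. The criterion becomes an explicit test along the extremal for Euclidean balls and, under rotation and end-point assumptions on the switching function, for all planar convex compact sets. As an application, regularity is shown to make the single shooting map a local bi-Lipschitz homeomorphism.
\end{abstract}

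\maketitle

\section{Introduction}

Error estimates for numerical methods in optimal control usually rest on Lipschitz stability of the Pontryagin system. For coercive problems such stability goes back to \cite{DH}. We study it for the \emph{affine problem}
\begin{equation}\label{Ecost}
\min\Big\{J(u):=\int_0^T\big[g_0(t,x(t))+\la g_1(t,x(t)),u(t)\ra\big]\dd t\Big\},
\end{equation}
subject to
\begin{equation}\label{Estate}
\dot x=f(t,x,u):=f_0(t,x)+f_1(t,x)u,\qquad x(0)=x^0,\qquad u(t)\in U,
\end{equation}
where coercivity is not available. Here $x(t)\in\R^n$, the set $U\subset\R^m$ is convex and compact, and $T$, $x^0$ are given. We denote by $\U$ the set of measurable functions $u:[0,T]\to U$.

The Pontryagin system is an inclusion $0\in F(y)$ for the triple $y=(x,p,u)$ of state, co-state and control. The regularity notion suited to the \emph{optimality map} $F$ was introduced in \cite{QV}. It uses a strong norm to restrict the disturbances and a weak norm to measure their effect. Let $Y$ be a metric space, let $(Z,\|\cdot\|_Z)$ be a normed space, and let $\tilde Z\subset Z$ carry a stronger norm $\|\cdot\|_\sim$.

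\begin{definition}
A map $F:Y\rightrightarrows Z$ with $0\in F(\hat y)$ is \emph{strongly bi-metrically regular} (Sbi-MR) at $\hat y$ for zero if there are $\alpha,\beta,\kappa>0$ with the following properties. For $\|z\|_\sim\le\beta$ the inclusion $z\in F(y)$ has exactly one solution $y(z)$ within distance $\alpha$ of $\hat y$, and $d_Y(y(z),y(z'))\le\kappa\|z-z'\|_Z$ for all such $z,z'$.
\end{definition}

Sufficient conditions for problems with bang-bang solutions are given in \cite{QV,PSV,QSV}. The result closest to ours is Theorem 2.1 of Dom\'inguez Corella, Quincampoix and Veliov \cite{DQV}. It admits any convex compact $U$ and derives Sbi-MR from two hypotheses: a uniform growth inequality, which forces local optimality, and the symmetry of a matrix built from the Hamiltonian. Structural stability at double switches of controls in a box is studied in \cite{FPS,Pog}, and a Jacobi theory of optimality for piecewise regular extremals is developed in \cite{AM}. The survey \cite[Remark 2.1]{JOV} points out that the characterizations of regularity by generalized derivatives had no counterpart when several metrics are involved.

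We give a necessary and sufficient condition for Sbi-MR at every extremal of \eqref{Ecost}--\eqref{Estate}, for every convex compact $U$. Neither optimality, nor symmetry, nor a finite switching structure is assumed. The condition has two parts: well-posedness of an $m$-dimensional Cauchy problem, and the absence of nonzero Jacobi measures. The second part is modeled on Kummer's inverse function theorem \cite{Kummer}. The main work is to prove that the first part is necessary, that is, that stability of the boundary value problem forces uniqueness and Lipschitz stability for a discontinuous initial value problem.

A second theorem treats local minimizers. It replaces the two hypotheses of \cite{DQV} by one weaker inequality, which is also necessary. It is a bi-metric analogue of the equivalence between uniform quadratic growth and strong regularity in finite dimensions \cite{DL}.

The theorems are stated in Section \ref{Smain} and proved in Section \ref{Sproof}. In general their conditions involve a neighborhood of the extremal. Section \ref{Sspec} reduces them to tests along the extremal in two cases and gives examples. Section \ref{Sshoot} is an application to shooting.

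\section{Necessary and sufficient conditions for strong bi-metric regularity}\label{Smain}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_k$ for the norm of $L^k$ on $[0,T]$, and $\|v\|_{1,k}=\|v\|_k+\|\dot v\|_k$ for that of $W^{1,k}$. Further, $\la\sigma,v\ra_1=\int_0^T\la\sigma,v\ra\dd t$. A \emph{measure} is a finite $\R^m$-valued Borel measure on $[0,T]$, and $v\in L^1$ is identified with $v\dd t$.

\bino
\emph{Assumption (A1).} The set $U$ is nonempty, convex and compact. The functions $f_0,f_1,g_0,g_1$ are twice differentiable in $(t,x)$ with locally Lipschitz derivatives.

\medskip
Let $H=g_0+\la g_1,u\ra+\la p,f\ra$ be the Hamiltonian. For $u\in\U$, let $N_\U(u)$ consist of those $\nu\in L^\infty$ for which $\nu(t)$ is an outer normal to $U$ at $u(t)$ almost everywhere. The optimality map is
\[
F(x,p,u)=\big(-\dot x+f,\ \ \dot p+\nabla_xH,\ \ \nabla_uH+N_\U(u)\big).
\]
We use the spaces of \cite{DQV}.\footnote{There, $x$ and $p$ are also confined to a large ball of $W^{1,\infty}$. This constraint is inactive for small disturbances.} The set $Y$ consists of the triples $(x,p,u)\in W^{1,\infty}\times W^{1,\infty}\times\U$ with $x(0)=x^0$ and $p(T)=0$, and is metrized by $\|x\|_{1,1}+\|p\|_{1,1}+\|u\|_1$. The spaces $Z=(L^\infty)^3$ and $\tilde Z=L^\infty\times L^\infty\times W^{1,\infty}$ have the norms
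\[
\|(\xi,\pi,\rho)\|_Z=\|\xi\|_1+\|\pi\|_1+\|\rho\|_\infty,\qquad
\|(\xi,\pi,\rho)\|_\sim=\|\xi\|_\infty+\|\pi\|_\infty+\|\rho\|_{1,\infty}.
\]

Fix an extremal, that is, a solution $\hat y=(\hat x,\hat p,\hat u)$ of $0\in F(y)$. Put $\U_\alpha=\{u\in\U:\|u-\hat u\|_1\le\alpha\}$. With a hat indicating evaluation along $\hat y$, set
\[
\hat\sigma=\nabla_u\hat H,\quad A=\hat f_x,\quad B=\hat f_1,\quad W=\hat H_{xx},\quad S=\hat H_{ux},\quad K=SB-B^\top S^\top.
\]
The matrix $K(t)$ is skew-symmetric. The symmetry hypothesis of \cite{DQV} is $K=0$.

For a measure $\mu$, let $\delta x,\delta p$ solve
\begin{equation}\label{Elin}
\begin{split}
\delta x(t)&=\int_0^tA\,\delta x\dd s+\int_{[0,t]}B\dd\mu,\\
\delta p(t)&=\int_t^T(A^\top\delta p+W\delta x)\dd s+\int_{(t,T]}S^\top\dd\mu,
\end{split}
\end{equation}
and define
\[
\Lambda\mu=S\,\delta x+B^\top\delta p,\qquad (\K\mu)(t)=\int_{[0,t]}K\dd\mu,\qquad \RR=\Lambda-\K .
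\]
The function $\RR\mu$ is Lipschitz, see \eqref{ER} below. For $v\in L^1$ the second variation is
\[
\Gamma(v)=\int_0^T\big[\la W\delta x,\delta x\ra+2\la S\delta x,v\ra\big]\dd t .
\]

The central object is the \emph{switching inclusion} with input $\theta\in W^{1,\infty}$ and unknown $u\in\U$:
\begin{equation}\label{Esw}
0\in\sigma+N_\U(u),\qquad \sigma=\hat\sigma+\theta+\K(u-\hat u).
\end{equation}
It is a Cauchy problem for the switching function $\sigma$. If $K=0$, it says that $u(t)$ minimizes $\la\hat\sigma(t)+\theta(t),\cdot\ra$ on $U$.

\bino
\emph{Condition (WP).} There are $\gamma,L>0$ such that for $\|\theta\|_{1,\infty}\le\gamma$ inclusion \eqref{Esw} has a unique solution $\uu(\theta)$, and $\|\uu(\theta)-\uu(\theta')\|_1\le L\|\theta-\theta'\|_\infty$ for all such $\theta,\theta'$.

\medskip
Under (WP), for $\eta\in W^{1,\infty}$ let $\D(\eta)$ be the set of measures that are weak$^*$ limits of
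\begin{equation}\label{ED}
\frac{\uu(\theta_j+r_j\eta)-\uu(\theta_j)}{r_j},\qquad\text{where } \|\theta_j\|_{1,\infty}\to0,\quad r_j\downarrow0 .
\end{equation}
These quotients are bounded in $L^1$, so $\D(\eta)\neq\emptyset$. The Jacobi condition is the following.

\bino
\emph{Condition (J).} The only measure satisfying $\mu\in\D(\RR\mu)$ is $\mu=0$.

\medskip
We also need two growth conditions. Let $\PP_\gamma$ be the set of pairs $(u,\sigma)$ with $u\in\U_\gamma$ that satisfy \eqref{Esw} for some $\theta$ with $\|\theta\|_{1,\infty}\le\gamma$.

\bino
\emph{Condition (G1).} There are $c,\gamma>0$ such that every $(u,\sigma)\in\PP_\gamma$ satisfies
\begin{equation}\label{EG}
\la\sigma,u'-u\ra_1\ge c\|u'-u\|_1^2\qquad\text{for all }u'\in\U.
\end{equation}

\bino
\emph{Condition (G2).} There are $c,\gamma>0$ such that every $(u,\sigma)\in\PP_\gamma$ satisfies
\begin{equation}\label{EQ}
\la\sigma,u'-u\ra_1+\tfrac12\Gamma(u'-u)\ge c\|u'-u\|_1^2\qquad\text{for all }u'\in\U_\gamma.
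\end{equation}

\begin{thm}\label{T1}
Let (A1) hold and let $\hat y$ be any extremal. Then $F$ is Sbi-MR at $\hat y$ for zero if and only if (WP) and (J) hold. In that case (G1) holds as well. If $K=0$, then (G1) implies (WP), so that Sbi-MR is equivalent to (G1) together with (J).
\end{thm}

\begin{thm}\label{T2}
Let (A1) hold and let $\hat y$ be any extremal. Then (G2) holds if and only if $\hat u$ is an $L^1$-local minimizer of $J$ on $\U$ and $F$ is Sbi-MR at $\hat y$ for zero.
\end{thm}

Theorem 2.1 of \cite{DQV} assumes $K=0$ and inequality \eqref{EQ} with $\Gamma$ in place of $\frac12\Gamma$. Since $\la\sigma,u'-u\ra_1\ge0$, halving that inequality gives (G2). Hence Theorem \ref{T2} contains that result. Example 1 below shows that (G2) is strictly weaker even when $K=0$. We do not know whether (G1) implies (WP) when $K\ne0$.

\section{Proof of the main results}\label{Sproof}

The proof has six steps. The letter $C$ denotes constants that may change from line to line, and $d:=1+\operatorname{diam}U$.

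\bino
{\bf Step 1.} We first reduce the problem to an inclusion for the control. Integration by parts shows that $\Lambda$ is symmetric on $L^1$ and that $\la\Lambda v,v\ra_1=\Gamma(v)$ (compare \cite[Section 3]{DQV}). Since $B$ and $S$ are Lipschitz, the product rule gives
\begin{equation}\label{ER}
(\RR\mu)(t)=B(0)^\top\delta p(0-)+\int_0^t\big[(\dot S+SA-B^\top W)\delta x+(\dot B-AB)^\top\delta p\big]\dd s,
\end{equation}
where $\delta p(0-)=\delta p(0)+S(0)^\top\mu(\{0\})$. Thus $\RR$ is bounded from measures to $W^{1,\infty}$. It maps weak$^*$ convergent sequences to uniformly convergent ones, because $\delta p(0-)$ converges and $\delta x,\delta p$ converge in $L^1$. With $\|v\|_*:=\max_t|\int_0^tv\dd s|$ we have
\begin{equation}\label{ELam}
\|\Lambda v\|_\infty\le C\|v\|_*\le C\|v\|_1,\qquad \operatorname{Var}(\Lambda v)\le C\|v\|_1,\qquad\|\Lambda v\|_{1,\infty}\le C\|v\|_\infty .
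\end{equation}
The first bound follows by integrating $Bv$ and $S^\top v$ by parts in \eqref{Elin}. The others follow from $\Lambda=\K+\RR$.

Consider the reduced inclusion
\begin{equation}\label{Ered}
0\in\sigma+N_\U(u),\qquad\sigma=\hat\sigma+\rho+\Lambda(u-\hat u).
\end{equation}
It coincides with \eqref{Esw} for $\theta=\rho+\RR(u-\hat u)$.

\bino
\emph{Property (R).} There are $\alpha,\beta,\kappa>0$ such that for $\|\rho\|_{1,\infty}\le\beta$ inclusion \eqref{Ered} has exactly one solution $(u_\rho,\sigma_\rho)$ with $u_\rho\in\U_\alpha$, and $\|u_\rho-u_{\rho'}\|_1\le\kappa\|\rho-\rho'\|_\infty$.

\medskip
The next lemma is essentially known \cite{QSV,DQV}. We include the argument to show that it needs no symmetry, and because it is used again.

\begin{lem}\label{Lred}
$F$ is Sbi-MR at $\hat y$ for zero if and only if (R) holds.
\end{lem}

\begin{proof}
For $u$ near $\hat u$ and small $z=(\xi,\pi,\rho)$, the first two components of $z\in F(y)$ determine $(x,p)\in W^{1,1}\times W^{1,1}$ as a Lipschitz function of $(u,z)\in L^1\times Z$. The third component reads $0\in\sigma[u,z]+N_\U(u)$, where $\sigma[u,z]=\nabla_uH(\cdot,x,p)-\rho$. Along $(x,p)$,
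\begin{equation}\label{Edot}
\frac{\mathrm d}{\mathrm dt}\nabla_uH=\mathbf h(t,x,p)+\mathbf K(t,x,p)u-H_{ux}\xi+f_1^\top\pi,
\end{equation}
where $\mathbf h$ and $\mathbf K=H_{ux}f_1-f_1^\top H_{ux}^\top$ are locally Lipschitz and $\mathbf K(t,\hat x,\hat p)=K$.

Put $E(u,z)=\sigma[u,z]-\hat\sigma-\Lambda(u-\hat u)$. For small $\e$, $u,u'\in\U_\e$ and $\|z\|_\sim,\|z'\|_\sim\le\e$ we have
\begin{align}
\|E(u,z)\|_{1,\infty}&\le C(\|u-\hat u\|_1+\|z\|_\sim),\label{EE1}\\
\|E(u,z)-E(u',z')\|_\infty&\le C\e\|u-u'\|_1+C\|z-z'\|_Z.\label{EE2}
\end{align}
Estimate \eqref{EE1} follows from \eqref{ER} and \eqref{Edot}, because the terms $K(u-\hat u)$ cancel in the derivative of $E$. For \eqref{EE2}, note that $x-x'$, $p-p'$ and $\sigma[u,z]-\sigma[u',z']$ satisfy the linear relations defining $\Lambda(u-u')$, with forcing $z-z'$ and perturbed coefficients. The perturbations of $A,W$ are $O(\e)$ in $L^1$, and those of $B,S$ are $O(\e)$ in $L^\infty$. Gronwall's lemma gives \eqref{EE2}.

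Assume (R). If $\e$ is small and $\|z\|_\sim$ is small relative to $\e$, then $u\mapsto u_{E(u,z)}$ is defined on $\U_\e$ by \eqref{EE1}. By \eqref{EE2} it is a $\frac12$-contraction of $\U_\e$ into itself. Its fixed point is the only solution of $0\in\sigma[u,z]+N_\U(u)$ in $\U_\e$, and it is Lipschitz in $z$ for $\|\cdot\|_Z$. This gives Sbi-MR. Conversely, \eqref{Ered} is the nonlinear inclusion with $z=(0,0,E(u,0)-\rho)$, and the same contraction argument applies.
\end{proof}

\bino
{\bf Step 2.} Next we show that regularity forces first order growth, whether or not $\hat u$ is optimal. The difficulty is that the response $\Lambda(u_{\rho+\phi}-u_\rho)$ may cancel a disturbance $\phi$. We construct a $\phi$ for which it does not. The staircase construction is adapted from the work of Wells \cite{Wells} and H\'ajek \cite{Hajek} on smooth functions on $c_0$.

\begin{lem}\label{Lgrowth}
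Under (R) there is $c>0$ such that $(u_\rho,\sigma_\rho)$ satisfies \eqref{EG} whenever $\|\rho\|_{1,\infty}\le\beta/2$. In particular, (G1) holds.
\end{lem}

\begin{proof}
Fix $\rho$ and write $(u,\sigma)=(u_\rho,\sigma_\rho)$. For $\|\phi\|_{1,\infty}\le\beta/2$ put
\[
v_\phi=u_{\rho+\phi}-u,\qquad V(\phi)=\la\sigma+\phi,v_\phi\ra_1+\tfrac12\Gamma(v_\phi).
\]
With $v=v_{\phi'}-v_\phi$, the symmetry of $\Lambda$ gives
\[
V(\phi')-V(\phi)=\la\sigma_{\rho+\phi},v\ra_1+\tfrac12\Gamma(v)+\la\phi'-\phi,v_{\phi'}\ra_1 .
\]
By \eqref{Ered}, $0\le\la\sigma_{\rho+\phi},v\ra_1\le\la\sigma_{\rho+\phi}-\sigma_{\rho+\phi'},v\ra_1$. Hence (R) yields
\begin{equation}\label{EV}
|V(\phi')-V(\phi)-\la\phi'-\phi,v_\phi\ra_1|\le C\|\phi'-\phi\|_\infty^2 .
\end{equation}

Let $q$ be a large integer, fixed below. The constants $C$ do not depend on $q$, $\rho$ or $u'$. Let $w=u'-u\neq0$. Since $\la\sigma(t),w(t)\ra\ge0$ a.e., we may split $w$ according to a finite $1/q$-net of the unit sphere and keep only the piece of largest $L^1$-norm. This changes $c$ by a factor depending only on $q$ and $m$. So we assume that
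\begin{equation}\label{Econe}
\big|w(t)-|w(t)|e\big|\le|w(t)|/q\quad\text{a.e., for a fixed unit vector } e.
\end{equation}
With a small $\lambda>0$, also fixed below, put
\[
\omega=\|w\|_1,\qquad\tau(t)=\frac1\omega\int_0^t|w|\dd s,\qquad r=\lambda\omega,\qquad\psi=\lambda q^{-1/2}\Lambda w .
\]
Then $\|\psi\|_\infty\le Crq^{-1/2}$ and $\|\psi\|_{1,\infty}\le C\lambda$.

We construct intervals $[0,1]=I_0\supset I_1\supset\dots\supset I_q$ and functions $0=\phi_0,\phi_1,\dots,\phi_q$. At stage $l$, divide $I_{l-1}$ into $q$ equal parts and select one of them. Let $I_l$ be its middle third. Let $\chi_l$ be the trapezoid function that equals $1$ on $I_l$ and vanishes outside the selected part, extended with period one. Set
\[
\phi_l=\phi_{l-1}-\frac rq\,\chi_l(q\tau)\,e .
\]
For any selections, $\|\phi_l\|_\infty\le r$. Since $\dot\tau\le d/\omega$ and $\omega\le dT$, also $\|\phi_l\|_{1,\infty}\le C_q\lambda$, where $C_q$ depends only on $q,d,T$. Thus $\phi_l$ and $\phi_l+\psi$ are admissible arguments of $V$ when $\lambda$ is below a threshold independent of $\rho$ and $w$.

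The $q$ candidates for $\chi_l$ have sum at most one. We may therefore select one with
\[
\int_0^T\chi_l(q\tau)\big(|v_{\phi_{l-1}}|+|v_{\phi_{l-1}+\psi}|\big)\dd t\le Cr/q .
\]
By \eqref{EV}, both $V(\phi_l)-V(\phi_{l-1})$ and $V(\phi_l+\psi)-V(\phi_{l-1}+\psi)$ are then bounded in modulus by $Cr^2/q^2$. Moreover, $V(0)=0$ and $|V(\psi)|\le Cr^2/q$. Summing over $l$, we find for $\phi:=\phi_q$ that $|V(\phi)|+|V(\phi+\psi)|\le Cr^2/q$. Another use of \eqref{EV} gives $|\la\psi,v_\phi\ra_1|\le Cr^2/q$. By the symmetry of $\Lambda$, this means
\[
|\la\Lambda v_\phi,w\ra_1|\le Cr\omega q^{-1/2}.
\]

By \eqref{Econe}, the function $\zeta=\la\Lambda v_\phi,e\ra$ therefore has mean at most $Crq^{-1/2}$ for the probability measure $\mathrm d\tau$. Let $M=\{t:q\tau(t)\in I_q+\mathbb Z\}$ and $\ell=|I_q|=(3q)^{-q}$. Divide $[0,T]$ into $q$ intervals on each of which $\tau$ increases by $1/q$. Both $\mathrm d\tau$ and $\ell^{-1}\mathbf 1_M\,\mathrm d\tau$ give mass $1/q$ to each of them. So the two corresponding means of $\zeta$ differ by at most $\operatorname{Var}(\zeta)/q\le Cr/q$.

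On $M$ we have $\phi=-re$. Hence $\delta\sigma:=\sigma_{\rho+\phi}-\sigma=\phi+\Lambda v_\phi$ satisfies
\[
\int_M\la\delta\sigma,w\ra\dd t\le\ell\omega r(-1+Cq^{-1/2})\le-\tfrac12\ell\omega r,
\]
where we now fix $q$ large enough for the last inequality. Almost everywhere,
\[
0\le\la\sigma+\delta\sigma,w-v_\phi\ra\le\la\sigma,w\ra+\la\delta\sigma,w\ra+|\delta\sigma||v_\phi|,
\]
because $\la\sigma,v_\phi\ra\ge0$. Integration over $M$ gives
\[
\la\sigma,w\ra_1\ge\tfrac12\ell\omega r-Cr^2=\lambda(\tfrac12\ell-C\lambda)\,\omega^2 .
\]
Fixing $\lambda$ small proves \eqref{EG}. Finally, for small $\gamma$ every pair in $\PP_\gamma$ equals $(u_\rho,\sigma_\rho)$ with $\rho=\theta-\RR(u-\hat u)$, which gives (G1).
\end{proof}

\bino
{\bf Step 3.} First order growth gives the estimate in (WP) along Lipschitz curves of solutions. Here the skew-symmetry of $K$ is essential.

\begin{lem}\label{Lcurve}
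Let $X\subset W^{1,\infty}$ be a finite-dimensional subspace, and let $s\mapsto(u_s,\theta_s)\in L^1\times X$ be Lipschitz on $[0,1]$. Suppose that $(u_s,\sigma_s)$ solves \eqref{Esw} for $\theta_s$ and satisfies \eqref{EG} with a fixed $c$. Put $k=\max\{1,\|K\|_\infty\}$ and $L=\exp(k/c)$. Then
\[
\lim_{h\to0}\frac{\|u_{s+h}-u_s\|_1}{|h|}\le L\|\partial_s\theta_s\|_\infty\quad\text{for a.e. }s.
\]
Consequently, $\|u_1-u_0\|_1\le L\int_0^1\|\partial_s\theta_s\|_\infty\dd s$.
\end{lem}

\begin{proof}
A Lipschitz curve in the dual of a separable Banach space is weak$^*$ differentiable almost everywhere, and the norm of this derivative equals the metric derivative almost everywhere \cite[Theorem 3.5]{AK}. So for a.e.\ $s$ the derivative $\eta=\partial_s\theta_s$ exists, and there is a measure $\mu$ such that, as $h\to0$,
\[
v_h:=(u_{s+h}-u_s)/h\overset{*}{\rightharpoonup}\mu,\qquad\|v_h\|_1\to a:=|\mu|([0,T]).
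\]
It follows that $|v_h|\overset{*}{\rightharpoonup}|\mu|$. We may assume $a>0$, and we take $h>0$.

Given $\e>0$, divide $[0,T]$ into consecutive intervals $I_1,\dots,I_N$, with division points that are not atoms of $\mu$. If the division is fine enough, each $I_j$ has $|\mu|$-measure at most $\e$ after one point is removed. With $a_j=|\mu|(I_j)$, there is then a unit vector $e_j$ such that $\la e_j,\mu(I_j)\ra\ge a_j-2\e$.

On $I_j$ let $v^\circ$ denote the component of $v$ orthogonal to $e_j$. From $|v^\circ|^2\le2|v|(|v|-\la e_j,v\ra)$ and the Cauchy--Schwarz inequality,
\[
\limsup_{h\to0}\int_{I_j}|v_h^\circ|\dd t\le2\sqrt{\e a}.
\]
Since $K$ is skew-symmetric, $|\la K(t)v,v'\ra|\le k(|v^\circ||v'|+|v||v'^\circ|)$. By \eqref{Esw}, almost everywhere,
\[
h^{-2}\la\sigma_s,u_{s+h}-u_s\ra\le-\big\la(\theta_{s+h}-\theta_s)/h+\K v_h,\ v_h\big\ra .
\]
Integrate this over $I_j$, splitting the integral defining $\K v_h$ at the left end of $I_j$. The result is
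\[
\limsup_{h\to0}h^{-2}\!\int_{I_j}\la\sigma_s,u_{s+h}-u_s\ra\dd t\le a_jb_j,\qquad
b_j:=\|\eta\|_\infty+2k\sqrt{\e a}+k\sum_{i<j}a_i .
\]

Now apply \eqref{EG} at $(u_s,\sigma_s)$ to the control that equals $u_{s+h/b_j}$ on $I_j$ for each $j$. Dividing by $h^2$ and letting $h\to0$ gives $c\big(\sum_ja_j/b_j\big)^2\le\sum_ja_j/b_j$, so that $\sum_ja_j/b_j\le1/c$. Since $b_{j+1}=b_j(1+ka_j/b_j)$, we obtain
\[
a\le b_{N+1}\le b_1\exp(k/c)=L\big(\|\eta\|_\infty+2k\sqrt{\e a}\big).
\]
Let $\e\to0$.
\end{proof}

\bino
{\bf Step 4.} To use Lemma \ref{Lcurve} we must join solutions of \eqref{Esw} by Lipschitz curves. In this step $\U$ carries the weak topology of $L^1$, in which it is compact and metrizable. A continuum is a compact connected metric space. We use three classical facts.

\begin{itemize}
\item[(a)] For each $\theta$, the solutions of \eqref{Esw} form a nonempty continuum in $\U$. Indeed, \eqref{Esw} is a Cauchy problem for $(\int_0^tu,\K u)$ whose right-hand side is bounded and upper semicontinuous, with nonempty convex compact values. Kneser's theorem for such inclusions applies \cite[Chapter 2]{AC}.
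\item[(b)] Any two distinct points of a continuum of finite length (one-dimensional Hausdorff measure) in a Euclidean space are joined in it by an injective Lipschitz arc \cite[Chapter 3]{Falconer}.
\item[(c)] Every component of a nonempty proper closed subset of a continuum meets the boundary of that subset \cite[Chapter V]{Nadler}.
\end{itemize}

The solution map of \eqref{Esw} has closed graph, because $\K$ turns weak convergence in $\U$ into uniform convergence. By (a), its graph over any segment of inputs is a continuum.

\begin{lem}\label{LWP}
Property (R) implies (WP).
\end{lem}

\begin{proof}
\emph{Reduction to finite rank.} Let $\Pi$ be piecewise linear interpolation on a uniform grid, and put $\RR_0=\Pi\RR$. The operator $\RR_0-\RR$ is bounded from $L^1$ to $W^{1,\infty}$. On a fine grid its norm from $L^1$ to $L^\infty$ is below $1/(2\kappa)$. The contraction argument of Lemma \ref{Lred} gives $\alpha_1,\beta_1>0$ such that, for $\|\rho\|_{1,\infty}\le\beta_1$, inclusion \eqref{Ered} with $\K+\RR_0$ in place of $\Lambda$ has a unique solution $\tilde u_\rho\in\U_{\alpha_1}$. This solution is Lipschitz in $\rho$, and it solves \eqref{Esw} for the input
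\[
\Psi(\rho):=\rho+\RR_0(\tilde u_\rho-\hat u).
\]
For small $\alpha_1,\beta_1$, all these solutions satisfy \eqref{EG} by Lemma \ref{Lgrowth}. Let $L$ be the corresponding constant of Lemma \ref{Lcurve}.

The function $\Delta(u)=\la\hat\sigma,u-\hat u\ra_1$ is weakly continuous, and $\Delta(u)\ge c\|u-\hat u\|_1^2$. Choose $\delta>0$ so that $\|\theta\|_{1,\infty}\le\delta$ and $\Delta(u)\le2\delta$ imply $u\in\U_{\alpha_1}$ and $\|\theta-\RR_0(u-\hat u)\|_{1,\infty}<\beta_1$. If such a pair $(\theta,u)$ solves \eqref{Esw}, then
\begin{equation}\label{Echart}
(\theta,u)=(\Psi(\rho),\tilde u_\rho),\qquad\text{where }\rho=\theta-\RR_0(u-\hat u).
\end{equation}
Fix $\gamma\in(0,\delta)$ with $(1+2L)\gamma\|\hat\sigma\|_\infty<\delta$. We claim that
\begin{equation}\label{Eclaim}
\|u_1-u_2\|_1\le L\|\theta_1-\theta_2\|_\infty
\end{equation}
for any two solutions $(\theta_i,u_i)$ of \eqref{Esw} with $\|\theta_i\|_{1,\infty}<\gamma$ and $\|u_i-\hat u\|_1<\gamma$.

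\emph{Choice of a good segment.} Let $X$ be spanned by $\theta_1,\theta_2$ and the range of $\Pi$. Regard $\Psi$ as a Lipschitz map from $\{\rho\in X:\|\rho\|_{1,\infty}\le\beta_1\}$ to $X$. The points $\rho_i$ given by \eqref{Echart} lie in the interior of its domain. Apply Lemma \ref{Lcurve} along lines, and then Fubini's theorem for a countable dense set of directions. For a.e.\ $\rho$ we get
\[
\|\Psi'(\rho)\eta-\eta\|_\infty\le CL\|\Psi'(\rho)\eta\|_\infty\qquad\text{for all }\eta\in X .
\]
Thus $\Psi'$ is invertible a.e. By the area formula, $\Psi$ maps balls onto sets of positive measure.

Let $O_i$ be an arbitrarily small closed ball around $\rho_i$. There is $\zeta\ne0$ for which $\Psi(O_1)\cap(\Psi(O_2)-\zeta)$ has positive measure. By the coarea formula, almost every line parallel to $\zeta$ has a $\Psi$-preimage of finite length. By the area formula and Fubini's theorem, on almost every such line almost every point has a finite preimage. Both sides of \eqref{Eclaim} are continuous in $\rho_1,\rho_2$. We may therefore assume that $\theta_1\ne\theta_2$ lie on a line with these two properties.

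\emph{Proof of the claim.} Let $\Sigma=[\theta_1,\theta_2]$, and let $\CC$ be the continuum of all solutions $(\theta,u)$ of \eqref{Esw} with $\theta\in\Sigma$. Put $\CC_\delta=\{(\theta,u)\in\CC:\Delta(u)\le\delta\}$, and define $\CC_{2\delta}$ likewise. By \eqref{Echart}, the map $(\theta,u)\mapsto\rho$ is a continuous injection of $\CC_{2\delta}$ into $\Psi^{-1}(\Sigma)$. Hence, for a.e.\ $\theta\in\Sigma$, a point of $\CC_\delta$ over $\theta$ is isolated in the fiber of $\CC$. This fiber is connected by (a). So $\CC_\delta$ has at most one point over a.e.\ $\theta\in\Sigma$.

Let $\CC'$ be the component of $(\theta_1,u_1)$ in $\CC_\delta$. Its image in $X$ is a continuum of finite length. By (b), any other point $(\theta,u)\in\CC'$ is reached from $(\theta_1,u_1)$ along a curve $(\Psi(\rho_s),\tilde u_{\rho_s})$ in $\CC'$, with $\rho_s$ injective and Lipschitz. The curve $\Psi(\rho_s)$ stays in $\Sigma$ and takes almost every value at most once. Its length is therefore at most $\|\theta_1-\theta_2\|_\infty$. Lemma \ref{Lcurve} gives
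\[
\|u-u_1\|_1\le L\|\theta_1-\theta_2\|_\infty\qquad\text{for all }(\theta,u)\in\CC'.
\]
By the choice of $\gamma$, it follows that $\Delta<\delta$ on $\CC'$. Thus $\CC'$ does not meet the boundary of $\CC_\delta$ in $\CC$, and (c) forces $\CC'=\CC_\delta=\CC$. In particular $(\theta_2,u_2)\in\CC'$, which proves \eqref{Eclaim}.

\emph{Uniqueness in $\U$.} The set $\{\Delta<c\gamma^2\}$ is a weak neighborhood of $\hat u$ on which $\|u-\hat u\|_1<\gamma$. By \eqref{Eclaim}, $\hat u$ is an isolated solution for $\theta=0$. By (a) it is the only one. Closedness of the graph and compactness of $\U$ now place all solutions for small $\theta$ in this neighborhood. Then (a) and \eqref{Eclaim} give (WP).
\end{proof}

\bino
{\bf Step 5.} It remains to identify the role of the Jacobi condition.

\begin{lem}\label{LJ}
Under (WP), property (R) is equivalent to (J).
\end{lem}

\begin{proof}
Put $\Xi(\theta)=\theta-\RR(\uu(\theta)-\hat u)$. For small $\rho$, the solutions of \eqref{Ered} near $\hat u$ are exactly the controls $\uu(\theta)$ with $\theta$ small in $W^{1,\infty}$ and $\Xi(\theta)=\rho$.

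Assume (R), and let $\mu\in\D(\eta)$ with $\eta=\RR\mu$. Let $v_j$ be quotients \eqref{ED} converging to $\mu$. Since $\uu(\theta)=u_{\Xi(\theta)}$ for small $\theta$, we have $\|v_j\|_1\le\kappa\|\eta-\RR v_j\|_\infty\to0$. Hence $\mu=0$.

Assume (J). We show that on some ball around zero in $W^{1,\infty}$,
\begin{equation}\label{EXi}
\|\theta'-\theta\|_\infty\le C\|\Xi(\theta')-\Xi(\theta)\|_\infty .
\end{equation}
Otherwise there are $\theta_j,\theta_j'\to0$ with $r_j=\|\theta'_j-\theta_j\|_\infty>0$ and $\|\Xi(\theta_j')-\Xi(\theta_j)\|_\infty=o(r_j)$. Along a subsequence, $v_j=(\uu(\theta_j')-\uu(\theta_j))/r_j$ converges weakly$^*$ to some $\mu$. Then $(\theta'_j-\theta_j)/r_j$ converges uniformly to $\eta=\RR\mu\in W^{1,\infty}$. So $\|\eta\|_\infty=1$ and $\mu\neq0$. By (WP), replacing $\theta_j'$ by $\theta_j+r_j\eta$ changes $v_j$ by $o(1)$ in $L^1$. Thus $\mu\in\D(\RR\mu)$, contrary to (J).

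By \eqref{EXi}, $\Xi$ is injective near zero. By (WP) and the Arzel\`a--Ascoli theorem, $\mathrm{id}-\Xi$ is continuous and compact in $W^{1,\infty}$. Schauder's theorem on invariance of domain \cite{GD} says that an injective map of this form, defined on an open subset of a Banach space, is open. Hence $\Xi(\theta)=\rho$ has a small solution for every small $\rho$. Together with \eqref{EXi} and (WP), this is (R).
\end{proof}

Lemmas \ref{Lred}, \ref{Lgrowth}, \ref{LWP} and \ref{LJ} give the first two assertions of Theorem \ref{T1}. For the last one, let $K=0$ and assume (G1). If $(u,\hat\sigma+\theta)\in\PP_\gamma$ and $u'$ solves \eqref{Esw} for $\theta'$, then
\[
c\|u'-u\|_1^2\le\la\hat\sigma+\theta,u'-u\ra_1\le\la\theta-\theta',u'-u\ra_1 .
\]
Taking $(u,\theta)=(\hat u,0)$ shows that all solutions for small inputs give pairs in $\PP_\gamma$. The same inequality then yields (WP) with $L=1/c$. Theorem \ref{T1} is proved.

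\bino
{\bf Step 6.} We turn to Theorem \ref{T2}. The derivative of $J$ at $u$ is $\sigma[u,0]$. Hence \eqref{EE2} gives, for $u,u'\in\U_\e$ and $w=u'-u$,
\begin{equation}\label{ETaylor}
\big|J(u')-J(u)-\la\sigma[u,0],w\ra_1-\tfrac12\Gamma(w)\big|\le C\e\|w\|_1^2 .
\end{equation}

\emph{Sufficiency.} Assume (G2). Local optimality follows from \eqref{EQ} at $(\hat u,\hat\sigma)$ and \eqref{ETaylor}. For small $\alpha,\beta$, every solution of \eqref{Ered} with $u\in\U_\alpha$ and $\|\rho\|_{1,\infty}\le\beta$ belongs to $\PP_\gamma$. Take two such solutions, write \eqref{EQ} at each of them, and add:
\[
2c\|w\|_1^2\le\la\sigma-\sigma',w\ra_1+\Gamma(w)=\la\rho-\rho',w\ra_1 .
\]
This gives uniqueness and the Lipschitz estimate in (R).

For existence, minimize $\la\hat\sigma+\rho,u-\hat u\ra_1+\frac12\Gamma(u-\hat u)$ on $\U_\alpha$. The functional is weakly continuous by \eqref{ELam}, so a minimizer $u$ exists. Its value is nonpositive, so (G2) gives $c\|u-\hat u\|_1\le\|\rho\|_\infty$. If $\beta<c\alpha$, the ball constraint is inactive and $u$ solves \eqref{Ered}. Thus (R) holds.

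\emph{Necessity.} Assume Sbi-MR and local optimality, and put $J_\rho=J+\la\rho,\cdot\ra_1$. Choose $\alpha,\beta,\kappa$ so that $\hat u$ minimizes $J$ on $\U_{2\alpha}$, and so that for $\|\rho\|_{1,\infty}\le\beta$ the functional $J_\rho$ has exactly one stationary point $u^\rho\in\U_{2\alpha}$ relative to $\U$, with $\|u^\rho-u^{\rho'}\|_1\le\kappa\|\rho-\rho'\|_\infty$.

Every minimizer of $J$ on $\U_\alpha$ also minimizes it on $\U_{2\alpha}$. It is therefore stationary and equals $\hat u$. As $J$ is weakly continuous on $\U_\alpha$, minimizers of $J_\rho$ on $\U_\alpha$ exist and tend weakly to $\hat u$ when $\rho\to0$. By \eqref{EG} at $(\hat u,\hat\sigma)$ they converge in norm, so they are stationary for small $\rho$. After decreasing $\beta$, we conclude that $u^\rho$ minimizes $J_\rho$ on $\U_\alpha$.

Let $(u,\sigma)\in\PP_\gamma$ with $\gamma$ small, and put $\rho=\sigma-\sigma[u,0]$. By \eqref{ER} and \eqref{EE1}, $\|\rho\|_{1,\infty}\le C\gamma\le\beta/2$, so $u=u^\rho$. For $u'\in\U_\gamma$, $w=u'-u$ and $\|\phi\|_{1,\infty}\le\beta/2$, minimality of $u^{\rho+\phi}$ and of $u^\rho$ gives
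\[
J_\rho(u')-J_\rho(u)\ge\la\phi,u^{\rho+\phi}-u'\ra_1\ge-\la\phi,w\ra_1-\kappa\|\phi\|_\infty^2 .
\]
The primitive of $w$ is $d$-Lipschitz and vanishes at zero. So there are a unit vector $e$ and an interval $I\subset[0,T]$ of length $\|w\|_*/(2d)$ on which $\la e,\int_0^tw\ra\ge\|w\|_*/2$. Take $\phi(T)=0$ and $\dot\phi=\lambda e\mathbf 1_I$, with a small fixed $\lambda>0$. Integration by parts gives
\[
J_\rho(u')-J_\rho(u)\ge\Big(\frac{\lambda}{4d}-\frac{\kappa\lambda^2}{4d^2}\Big)\|w\|_*^2=:c_1\|w\|_*^2,\qquad c_1>0 .
\]
Let $Q$ be the left-hand side of \eqref{EQ}. By \eqref{ETaylor},
\[
Q\ge c_1\|w\|_*^2-C\gamma\|w\|_1^2 .
\]
By (G1) and \eqref{ELam},
\[
Q\ge c\|w\|_1^2-C\|w\|_*\|w\|_1\ge\tfrac c2\|w\|_1^2-C_1\|w\|_*^2 .
\]
Therefore $(C_1+c_1)Q\ge(\frac12cc_1-CC_1\gamma)\|w\|_1^2$, with constants independent of $\gamma$. For small $\gamma$ this is (G2). Theorem \ref{T2} is proved.

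\section{Special cases and examples}\label{Sspec}

In the two cases below, (J) becomes a linear equation coupled with \eqref{Elin}. Its solutions are determined by the initial value of $\delta p$, so the test amounts to the invertibility of one $n\times n$ matrix. The matrix $K$ is arbitrary.

We begin with the ball. Agrachev and Biolo \cite{AB} observed, for time-optimal problems, that the flow of extremals through a zero of the switching function need not be Lipschitz. In our setting such a zero always excludes Sbi-MR.

\begin{prop}
Let (A1) hold and let $U$ be the Euclidean unit ball in $\R^m$, $m\ge2$. Then $F$ is Sbi-MR at $\hat y$ for zero if and only if $\hat\sigma$ has no zeros in $[0,T]$ and $v=0$ is the only solution in $L^1$ of
\[
v=-|\hat\sigma|^{-1}(I-\hat u\hat u^\top)\Lambda v .
\]
\end{prop}

\begin{proof}
Assume Sbi-MR. By (G1), $\hat\sigma\ne0$ a.e., so $\hat u=-\hat\sigma/|\hat\sigma|$. For $r>0$ choose a control $u'$ with $|u'|=1$ and $|u'-\hat u|=\min\{1,r/|\hat\sigma|\}$. Then
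\[
\la\hat\sigma,u'-\hat u\ra=\tfrac12|\hat\sigma||u'-\hat u|^2\le\tfrac r2|u'-\hat u|,
\]
and \eqref{EG} gives $\int_0^T\min\{1/r,1/|\hat\sigma|\}\dd t\le1/(2c)$. So $1/|\hat\sigma|$ is integrable. Being Lipschitz, $\hat\sigma$ has no zeros.

If $\hat\sigma$ has no zeros, then near $\hat\sigma$ inclusion \eqref{Esw} is an ordinary differential equation with the smooth feedback $u=-\sigma/|\sigma|$. Hence (WP) holds, and $\D(\eta)$ consists of the solution of $v=-|\hat\sigma|^{-1}(I-\hat u\hat u^\top)(\eta+\K v)$. Apply Theorem \ref{T1}.
\end{proof}

In the plane no regularity of the boundary of $U$ is needed. The control may have infinitely many jumps and a Cantor part. Write $\zeta\wedge\zeta'=\zeta_1\zeta_2'-\zeta_2\zeta_1'$.

\bino
\emph{Assumption (B).} We have $m=2$. The function $\Omega=\hat\sigma\wedge\dot{\hat\sigma}$ has a.e.\ the same sign and is bounded away from zero. For $t=0$ and $t=T$, the form $\la\hat\sigma(t),\cdot\ra$ has a unique minimizer on $U$.

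\begin{prop}\label{Pplane}
Let (A1) and (B) hold. Then $\hat u$ has bounded variation, (WP) holds, and $\D(\eta)$ consists of the unique solution of
\begin{equation}\label{Eplane}
\mathrm d\mu=\Omega(t)^{-1}\big[\hat\sigma(t)\wedge(\eta+\K\mu)(t-)\big]\dd\hat u .
\end{equation}
Consequently, $F$ is Sbi-MR at $\hat y$ for zero if and only if $\mu=0$ is the only solution of
\[
\mathrm d\mu=\Omega(t)^{-1}\big[\hat\sigma(t)\wedge(\Lambda\mu)(t-)\big]\dd\hat u .
\]
\end{prop}

\begin{proof}
We treat $\Omega>0$; the other sign is symmetric. By (B), $\hat\sigma$ has no zeros. With $k=K_{21}$ we have $\zeta\wedge Kv=k\la\zeta,v\ra$. Hence every solution of \eqref{Esw} satisfies
\[
\sigma\wedge\dot\sigma=\sigma\wedge(\dot{\hat\sigma}-K\hat u+\dot\theta)+k\min_{U}\la\sigma,\cdot\ra .
\]
By \eqref{Edot}, $\dot{\hat\sigma}-K\hat u$ is Lipschitz, so $\Omega$ is continuous. Let $\|\theta\|_{1,\infty}\le\e$, with $\e$ small. As long as $|\sigma-\hat\sigma|\le\e$, the polar angle $\varphi$ of $\sigma$ satisfies $\dot\varphi=\Omega/|\hat\sigma|^2+O(\e)$. This is bounded below by a positive constant.

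Let $\nu(\varphi)$ be the right-continuous minimizer of $\la(\cos\varphi,\sin\varphi),\cdot\ra$ on $U$. It runs monotonically around the boundary of $U$, so it has locally bounded variation. It is the only minimizer except at its countably many jumps. Thus $u=\nu(\varphi)$ a.e. In particular, $\hat u$ has bounded variation.

Take two such solutions and put $v=u'-u$, $N(t)=\int_0^t|v|\dd s$. A fixed angle lies between $\varphi$ and $\varphi'$ on a subset of $[0,t]$ of measure at most $C\max_{[0,t]}|\varphi'-\varphi|$. Integrating against $|\mathrm d\nu|$ gives $N(t)\le C\max_{[0,t]}|\varphi'-\varphi|$. On the other hand,
\begin{equation}\label{Eangle}
\begin{split}
|\sigma||\sigma'|\sin(\varphi'-\varphi)&=\sigma\wedge(\theta'-\theta+\K v)\\
&=\sigma\wedge(\theta'-\theta)+\int_0^t\big(\dot\sigma\wedge\K v+k\la\sigma,v\ra\big)\dd s,
\end{split}
\end{equation}
and $0\le\la\sigma,v\ra\le|\sigma'-\sigma||v|$. Therefore
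\[
N(t)\le C\Big(\|\theta'-\theta\|_\infty+\int_0^tN\dd s+\e N(t)\Big).
\]
For small $\e$, Gronwall's lemma gives $N(t)\le C\|\theta'-\theta\|_\infty$. Comparison with $\hat u$ shows that for small $\theta$ the bound $|\sigma-\hat\sigma|<\e$ persists up to $T$. Together with fact (a) of Step 4, this proves (WP).

Now let $\theta=\theta_j$ and $\theta'=\theta_j+r_j\eta$, and let $v/r_j\overset{*}{\rightharpoonup}\mu$ as in \eqref{ED}. Divide \eqref{Eangle} by $r_j$. The term containing $k\la\sigma,v\ra$ is $O(r_j)$, and the other terms in the second line are equi-Lipschitz. The first line converges in $L^1$ to $\zeta=\hat\sigma\wedge(\eta+\K\mu)$. Hence $\zeta$ has a continuous representative, and $(\varphi'-\varphi)/r_j\to\zeta/|\hat\sigma|^2$ uniformly.

Thus, for $0<t<T$, the passage time of $\varphi$ through the angle of $\hat\sigma(t)$ exceeds that of $\varphi'$ by $r_j\zeta(t)/\Omega(t)+o(r_j)$. The passage times, truncated to $[0,T]$, differ by $O(r_j)$ uniformly over all angles. Test $v/r_j$ with a continuous function and write it as an integral over angles against $\mathrm d\nu$. By (B), $\mathrm d\nu$ has no atoms at the two end angles. Dominated convergence gives $\mathrm d\mu=(\zeta/\Omega)\dd\hat u$, which is \eqref{Eplane}. This linear Volterra equation has at most one solution, by Gronwall's lemma for measures. Since $\D(\eta)\ne\emptyset$, Theorem \ref{T1} completes the proof.
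\end{proof}

\bino
{\bf Example 1.} Condition (G2) is strictly weaker than the hypothesis of \cite{DQV}, even for a scalar control. Take the problem from Example 1 of that paper, with parameters outside the range considered there:
\[
\min\int_0^1\Big[-\frac12x^2-\frac{13}{12}x+u\Big]\dd t,\qquad\dot x=u\in[0,1],\quad x(0)=0 .
\]
The control $\hat u=\mathbf 1_{[0,1/4]}$ is extremal, with $\hat\sigma(1/4)=0$ and $\dot{\hat\sigma}=\hat x+13/12$. For $w=\mathbf 1_{[1/4,1/4+\e]}$,
\[
\la\hat\sigma,w\ra_1+\Gamma(w)=\big(\tfrac23-\tfrac34\big)\e^2+O(\e^3)<0,
\]
so the hypothesis of \cite{DQV} fails. Now let $(u,\sigma)\in\PP_\gamma$ with $\gamma$ small. Let $a_\pm$ be the integrals of the positive and negative parts of $w=u'-u$. Then $\la\sigma,w\ra_1\ge\frac12(\frac{13}{12}-\gamma)(a_+^2+a_-^2)$, while $\Gamma(w)\ge-(a_+^2+a_-^2)$. Hence (G2) holds.

\bino
{\bf Example 2.} This example has $K\neq0$ and includes regular extremals that are not minimizers. Let $U\subset\R^2$ be any convex compact set with $0\in\operatorname{int}U$. Let $S$ be a constant non-symmetric matrix, and let $\la\sigma_0,\cdot\ra$ have a unique minimizer $u_0$ on $U$. Consider
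\[
\min\int_0^T\la\sigma_0+Sx,u\ra\dd t,\qquad\dot x=u\in U,\quad x(0)=0 .
\]
Here $K=S-S^\top$ is invertible. Let $\dot{\hat\sigma}=K\hat u$ and $\hat\sigma(0)=\sigma_0$, where $\hat u(t)$ minimizes $\la\hat\sigma(t),\cdot\ra$ on $U$. The minimal value has derivative $\la K\hat u,\hat u\ra=0$. Thus $\hat\sigma$ moves along a closed convex curve with constant $\Omega=k\la\sigma_0,u_0\ra\neq0$, and so has a period $\tau$. This is the motion known from sub-Finsler geometry on the Heisenberg group \cite{Lok}.

Take $T=N\tau$ with a positive integer $N$. Then $\hat x=K^{-1}(\hat\sigma-\sigma_0)$, $\hat p=-S^\top\hat x$ and $\hat u$ form an extremal satisfying (B). The function $\RR\mu=S^\top\mu([0,T])$ is constant. For the linearly independent constants $\eta=Ku_0$ and $\eta=\sigma_0$, equation \eqref{Eplane} has the solutions $\mathrm d\hat u$ and $-t\dd\hat u$. Their values on $[0,T]$ are $0$ and $-Tu_0$. For $\eta=c_1Ku_0+c_2\sigma_0$, the equation $\eta=\RR\mu$ therefore reads
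\[
c_1Ku_0+c_2(\sigma_0+TS^\top u_0)=0 .
\]
The vector $Ku_0$ is nonzero and orthogonal to $u_0$. By Proposition \ref{Pplane}, $F$ is Sbi-MR at this extremal exactly when
\[
\la\sigma_0,u_0\ra+T\la Su_0,u_0\ra\neq0 .
\]
Each loop of $\hat x$ costs $\frac\tau2\la\sigma_0,u_0\ra<0$, and this cost is quadratic under a common dilation of time and state. If $N\ge2$, dilating two loops by the factors $1\pm\e$ lowers $J$. So for $N\ge2$ the control $\hat u$ is not an $L^1$-local minimizer.

\section{An application: well-posedness of single shooting}\label{Sshoot}

Single shooting replaces the condition $p(T)=0$ by a guess $p(0)=p^0$ and integrates
\begin{equation}\label{Eivp}
\dot x=f,\qquad\dot p=-\nabla_xH,\qquad0\in\nabla_uH+N_\U(u),\qquad(x,p)(0)=(x^0,p^0).
\end{equation}
The right-hand side may be discontinuous, so even uniqueness is in question. The necessity of (WP) settles this at every regular extremal.

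\begin{thm}
Let (A1) hold and let $F$ be Sbi-MR at $\hat y$ for zero. Then for $p^0$ near $\hat p(0)$ problem \eqref{Eivp} has exactly one solution on $[0,T]$. The shooting map $p^0\mapsto p(T)$ is a bi-Lipschitz homeomorphism between neighborhoods of $\hat p(0)$ and of zero.
\end{thm}

\begin{proof}
Solutions exist and can be continued while they stay bounded \cite[Chapter 2]{AC}. Suppose that $(x,p)$ stays within $\e$ of $(\hat x,\hat p)$ on $[0,t]$. By \eqref{Edot}, the function $\theta=\nabla_uH-\hat\sigma-\K(u-\hat u)$ satisfies there
\[
\dot\theta=\mathbf h(\cdot,x,p)-\mathbf h(\cdot,\hat x,\hat p)+(\mathbf K(\cdot,x,p)-K)u .
\]
So its $W^{1,\infty}$-norm is $O(\e)$. Extend $\theta$ as a constant after $t$, and continue $u$ as a solution of \eqref{Esw}. Condition (WP) holds by Theorem \ref{T1}, so $u=\uu(\theta)$ on $[0,t]$.

For two such solutions put $N(t)=\int_0^t|u'-u|\dd s$ and $r=|p'(0)-p(0)|$. Then $|x'-x|+|p'-p|\le C(r+N)$ on $[0,t]$, and (WP) gives
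\[
N(t)\le L\max_{[0,t]}|\theta'-\theta|\le C\Big(r+\int_0^tN\dd s+\e N(t)\Big).
\]
For small $\e$ it follows that $N(t)\le Cr$. Comparison with $\hat y$ shows that, for $p^0$ near $\hat p(0)$, all solutions stay in the $\e$-tube up to $T$. Hence the solution is unique and Lipschitz in $p^0$.

For the inverse estimate, put $p_T=p(T)$ and $y=(x,p-p_T,u)\in Y$. Then $z\in F(y)$ for
\[
z=\big(0,\ -f_x(\cdot,x,u)^\top p_T,\ -f_1(\cdot,x)^\top p_T\big).
\]
We have $\|z\|_\sim\le C|p_T|$ and, for two solutions,
\[
\|z-z'\|_Z\le C|p_T-p_T'|+C|p_T|\,d_Y(y,y').
\]
Since $p_T$ is small, Sbi-MR gives $d_Y(y,y')\le C|p_T-p_T'|$. Therefore $|p(0)-p'(0)|\le C|p_T-p'_T|$. The shooting map is open by Brouwer's theorem on invariance of domain.
\end{proof}

\end{document}
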